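\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assume}{Assumption}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{cor}{Corollary}[subsection]
\newtheorem{rem}{Remark}[subsection]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vbc}{\hat V^{\mathrm{bc}}}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact noise and bandwidth conditions in the limit theorems for the bias-corrected SIML estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Okamoto proved a stable central limit theorem for the bias-corrected, sine-based SIML estimator with bandwidth $m_n=o(n^{1/2})$, assuming Malliavin regularity of the volatility and four moments of the noise $v$. For every i.i.d.\ noise law and every nontrivial volatility with finite quarticity, we show that this limit holds if and only if $n\E[1\wedge(m_n|v|/n)^2]\to0$. We also obtain the limit at the critical bandwidth for all noise laws attracted to a stable law of index $\alpha\in(1,2]$. The estimator attains the optimal rate $n^{1/4}$ exactly when the noise has finite variance. Finally, we construct confidence intervals that are asymptotically exact whenever $y\PP(|v|>y)\to0$, a condition which is already necessary for consistency.
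\end{abstract}

\section{Introduction}

\subsection{Integrated covariance under microstructure noise: earlier work}

Let $W$ be a $d$-dimensional Wiener process with respect to a filtration $(\mathcal F_t)_{0\le t\le1}$ satisfying the usual conditions. Consider the $J$-dimensional process
\[
X_t=X_0+\int_0^tb(s)\,ds+\int_0^t\sigma(s)\,dW_s,\qquad \Sigma=\sigma\sigma^\top .
\]
The problem is to estimate $V=\int_0^1\Sigma(s)\,ds$ from
\[
Y_k=X_{t_k}+v_k,\qquad t_k=k/N,\quad k=0,\dots,n,\quad N=n+1,
\]
where the $v_k$ are i.i.d.\ copies of a vector $v$, independent of $\mathcal F_1$.

For Gaussian noise the best possible rate is $n^{1/4}$ \cite{GJ}. Central limit theorems at this rate are available for multi-scale estimators \cite{Z}, realized kernels \cite{BHLS}, pre-averaging \cite{JLMPV,CKP}, quasi-likelihood \cite{Xiu}, and the efficient spectral estimators of \cite{BHMR,AB}. These theorems require at least four moments of the noise and some path regularity of $\sigma$. Heavier tails have been approached by changing the estimator, through truncation \cite{SKF} or local M-estimation \cite{MZ}. We know of no earlier distribution theory for the usual quadratic estimators when the fourth moment of the noise is infinite.

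\subsection{The SIML estimator and its bias correction}

The separating information maximum likelihood (SIML) method of Kunitomo and Sato averages the squares of the first $m$ trigonometric coefficients of the returns. See \cite{KSK}, and also \cite{KS} for a local version and \cite{ANW1} for the noiseless theory. Akahori, Namba and Watanabe \cite{ANW2} proposed a sine basis, which accommodates $v_0\ne0$, and Okamoto \cite{O} added a bias correction. Write $\Delta Y_k=Y_k-Y_{k-1}$ and
\[
z_\ell=\sqrt2\sum_{k=1}^n\sin(\pi\ell t_k)\Delta Y_k,\quad
a_\ell=4N\sin^2\frac{\pi\ell}{2N},\quad
\hat\nu_n=\frac1{2n}\sum_{k=1}^n\Delta Y_k\Delta Y_k^\top .
\]
The uncorrected and corrected estimators are
\[
\hat V_m=\frac1m\sum_{\ell=1}^mz_\ell z_\ell^\top,\qquad
\Vbc_m=\frac1m\sum_{\ell=1}^m\bigl(z_\ell z_\ell^\top-a_\ell\hat\nu_n\bigr).
\]
We describe the covariance of a random symmetric matrix $Z$ by the quadratic form $A\mapsto\operatorname{Var}\tr(AZ)$ on symmetric matrices. The main theorem of \cite{O} states, entry by entry, that
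\begin{equation}\label{clt}
\sqrt m\,(\Vbc_m-V)\xrightarrow{st.}\mathcal{MN}(0,\Gamma_0),\qquad
\Gamma_0(A)=2\int_0^1\tr(A\Sigma A\Sigma)\,dt,
\end{equation}
when $m\to\infty$ and $m=o(n^{1/2})$. For $\hat V_m$ the range is $m=o(n^{2/5})$. The hypotheses are a Brownian filtration, continuity of $\sigma$, moments of all orders for the suprema of $b$, of $\sigma$ and of the Malliavin derivative of $\sigma$, and $\E|v|^4<\infty$. The rate-optimal case $m\asymp\sqrt n$ is left open there.

\subsection{Main results}

Our only hypothesis on the signal is $\int_0^1(|b|^2+|\sigma|^4)\,dt<\infty$ almost surely. The filtration and the leverage are arbitrary. For the necessity statements we exclude components whose volatility vanishes identically.

\begin{enumerate}[\bf(a)]
\item \emph{The exact range} (Theorem \ref{thm:range}). For an arbitrary noise law, \eqref{clt} holds if and only if $n\E[1\wedge(m|v|/n)^2]\to0$. Some bandwidth gives consistency if and only if $y\PP(|v|>y)\to0$. Some bandwidth gives the rate $n^{1/4}$ if and only if $\E|v|^2<\infty$.
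\item \emph{The critical bandwidth} (Theorem \ref{thm:critical}). We prove a stable limit theorem that is functional in the bandwidth. With two noise moments it covers all $m\to\infty$ with $m=o(n)$, including the case left open in \cite{O}. With tail index $\alpha\in(1,2)$, the best rate is $n^{(\alpha-1)/(2\alpha)}$ up to a slowly varying factor. The limit remains mixed normal, but its variance involves the jumps of a stable process.
\item \emph{Inference without knowledge of the tails} (Theorem \ref{thm:t}). With a data-driven bandwidth, a statistic built from $K$ groups of frequencies converges to Student's $t_{K-1}$ law. This holds for every noise law under which the estimator can be consistent.
\end{enumerate}

The necessity statements concern this estimator. Nonlinear procedures may converge faster under infinite variance, and we do not claim efficiency.

The sine identities and the splitting into signal, cross and noise terms come from \cite{O}. We replace the Malliavin argument by a continuity estimate in $\sigma$. Moment assumptions are avoided by conditioning on the unordered noise sample, as in the theory of permutation statistics \cite{H}. The correction by $\hat\nu_n$ cancels the squares $v_kv_k^\top$ themselves, and not only their mean. A cancellation of this kind is known for the integrated periodogram \cite{KM}. The group $t$-statistic adapts an idea of Ibragimov and M\"uller \cite{IM}.

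\subsection{Organization of the paper}

Section 2 bounds the terms of the error and proves consistency. Section 3 states and proves the limit theorems and their converses. Section 4 treats bandwidth selection and confidence intervals, and Section 5 concludes.

\section{Consistency}

\subsection{Assumptions and decomposition of the error}

The following assumption is in force throughout.

\begin{assume}\label{ass:basic}
The processes $b,\sigma$ are progressively measurable, and $\int_0^1(|b|^2+|\sigma|^4)\,dt<\infty$ a.s. The vectors $v_k$, $k\ge0$, are i.i.d., independent of $\mathcal F_1$, and not a.s.\ constant.
\end{assume}

Until Section 4, a \emph{bandwidth} is a deterministic sequence $m=m_n$ with $m\to\infty$ and $m=o(n)$. Stable convergence is relative to $\mathcal G=\mathcal F_1\vee\mathcal N$, where $\mathcal N=\sigma(v_k:k\ge0)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\lesssim$ for inequalities whose constants do not depend on $n$, $m$ or running variables. Unless indicated otherwise, $\ell$ runs over $1,\dots,m$ and $k$ over $0,\dots,n$; sums of increments start at $k=1$.

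Put $\tau_k=(k+\frac12)/N$ and
\[
e_\ell(t)=\sqrt2\sin(\pi\ell\lceil Nt\rceil/N),\qquad c_\ell(k)=\sqrt2\cos(\pi\ell\tau_k).
\]
The discrete orthogonality relations (see \cite[Section 2.2]{O}) read
\begin{equation}\label{orth}
\int_0^1e_\ell e_{\ell'}\,dt=\frac1N\sum_kc_\ell(k)c_{\ell'}(k)=\one_{\{\ell=\ell'\}},\qquad\sum_kc_\ell(k)=0 .
\end{equation}
Suppose that $v_k=\mu+Bu_k$ for $0\le k\le n$, where the vector $\mu$ and the scalar $B$ may be random. Summation by parts gives $z_\ell=\xi_\ell-\theta w_\ell\eta_\ell$, where
\[
\xi_\ell=\int_0^1e_\ell\,dX,\quad\eta_\ell=\sum_kc_\ell(k)u_k,\quad
\theta=\frac{\pi mB}N,\quad w_\ell=\frac{2N}{\pi m}\sin\frac{\pi\ell}{2N}\in[0,1].
\]
To let the bandwidth vary, set $g_\ell(x)=1\wedge(mx-\ell+1)_+$ for $x\in[0,1]$, and
\[
T_n(x)=\frac1{\sqrt m}\sum_\ell g_\ell(x)\bigl(z_\ell z_\ell^\top-a_\ell\hat\nu_n-V\bigr).
\]
Thus $T_n(1)=\sqrt m(\Vbc_m-V)$. Since $a_\ell B^2=N\theta^2w_\ell^2$,
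\begin{equation}\label{dec}
T_n=S_n-\theta C_n+\theta^2Q_n-R_n,
\end{equation}
where
\begin{align*}
S_n&=m^{-1/2}\sum_\ell g_\ell\,(\xi_\ell\xi_\ell^\top-V),\\
C_n&=m^{-1/2}\sum_\ell g_\ell w_\ell\,(\xi_\ell\eta_\ell^\top+\eta_\ell\xi_\ell^\top),\\
Q_n&=m^{-1/2}\sum_\ell g_\ell w_\ell^2\Bigl(\eta_\ell\eta_\ell^\top-\frac N{2n}\sum_k\Delta u_k\Delta u_k^\top\Bigr),\\
R_n&=\frac{\sum_\ell g_\ell a_\ell}{2n\sqrt m}\sum_k\bigl(\Delta X_k\Delta X_k^\top+B\Delta X_k\Delta u_k^\top+B\Delta u_k\Delta X_k^\top\bigr).
\end{align*}
Because $w_\ell=\ell/m+o(1)$ uniformly in $\ell$,
\begin{equation}\label{riemann}
\frac1m\sum_\ell g_\ell(x)g_\ell(y)w_\ell^{2p}\to\frac{(x\wedge y)^{2p+1}}{2p+1},\qquad p=0,1,2 .
\end{equation}

For a general noise law we use the \emph{self-normalized} choice
\begin{equation}\label{self}
\hat B_n^2=\sum_k|v_k-\bar v|^2,\qquad u_k=\frac{v_k-\bar v}{\hat B_n},\qquad\Theta_n=\frac{\pi m\hat B_n}N,
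\end{equation}
where $\bar v$ is the sample mean and $0/0=0$. Let $\mathcal O_n$ be the $\sigma$-field generated by the unordered sample $v_0,\dots,v_n$. Given $\mathcal O_n$, the array $u$ is a uniform random permutation of fixed vectors.

The excluded case of constant noise is simpler. There $T_n=S_n+O_p(m^{5/2}n^{-2})$, and Proposition \ref{prop:gauss} gives the limit of $S_n$.

\subsection{Kernel bounds and the permutation lemma}

Set $D(r)=m\wedge|r|^{-1}$ and $D_0(t)=D(t\wedge(1-t))$. For $m\ge2$,
\[
\int_0^1D_0\,dt+\frac1N\sum_kD_0(\tau_k)\lesssim\log m,\qquad\int_0^1D_0^2\,dt\lesssim m .
\]

\begin{lemma}\label{lem:kernel}
If $|p_m|+\sum_{\ell<m}|p_{\ell+1}-p_\ell|\lesssim1$, then
\begin{gather*}
\Bigl|\sum_\ell p_\ell e_\ell(s)e_\ell(t)\Bigr|\lesssim D(s-t),\qquad
\Bigl|\sum_\ell p_\ell c_\ell(k)e_\ell(t)\Bigr|\lesssim D(\tau_k-t),\\
\Bigl|\sum_\ell p_\ell c_\ell(k)c_\ell(k')\Bigr|\lesssim\Bigl(\sum_\ell|p_\ell|\Bigr)\wedge\frac1{|\tau_k-\tau_{k'}|},\\
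\Bigl|\sum_\ell p_\ell(e_\ell(t)^2-1)\Bigr|\lesssim D_0(t),\qquad
\Bigl|\sum_\ell p_\ell(c_\ell(k)^2-1)\Bigr|\lesssim D_0(\tau_k).
\end{gather*}
\end{lemma}

\begin{proof}
The partial sums of $e^{i\pi\ell y}$ are bounded by $1/\operatorname{dist}(y,2\mathbb Z)$. By Abel summation, $\sum_\ell p_\ell e^{i\pi\ell y}$ obeys the same bound up to a constant. It is also bounded by $\sum_\ell|p_\ell|\lesssim m$. Now use the product-to-sum formulas and the inequality $\operatorname{dist}(s\pm t,2\mathbb Z)\ge|s-t|$ for $s,t\in[0,1]$. Rounding to the grid moves an argument by at most $1/N\le1/m$, which changes $D$ by a bounded factor.
\end{proof}

The sequences $g_\ell(x)$ and $w_\ell$ are monotone with values in $[0,1]$, so the lemma applies to their products and differences.

Call an array $u_0,\dots,u_n$ \emph{regular} if it is independent of $\mathcal F_1$ and
\begin{align}
\E\Bigl|\sum_k\lambda_ku_k\Bigr|^p&\lesssim\frac1N\sum_k\lambda_k^p,\qquad p=2,4,\label{reg1}\\
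\E\Bigl|\sum_{k\ne k'}M_{kk'}u_ku_{k'}^\top\Bigr|^2&\lesssim\frac{|M|^2}{N^2},\label{reg2}
\end{align}
for every real vector $\lambda$ and every real matrix $M$ whose row and column sums vanish. Expanding the powers shows that a centered i.i.d.\ array, independent of $\mathcal F_1$, is regular if $\E|u_0|^2+\E|u_0|^4\lesssim1/N$.

\begin{lemma}[Permutation lemma]\label{lem:perm}
A uniform random permutation of vectors with $\sum_ku_k=0$ and $\sum_k|u_k|^2\le1$ satisfies \eqref{reg1} and \eqref{reg2}, with constants depending only on $J$. Hence the array \eqref{self} is regular for every noise law, also conditionally on $\mathcal O_n$.
\end{lemma}

\begin{proof}
We have $\E[u_k^\top u_{k'}]=-\E|u_0|^2/n$ for $k\ne k'$, and $\E|u_0|^2\le1/N$. This gives \eqref{reg1} for $p=2$.

For the other bounds, argue coordinatewise and classify the quadruples $(k_1,\dots,k_4)$ by their pattern of equalities. By inclusion--exclusion, the sum over quadruples with exactly a given pattern is a fixed integer combination of \emph{free} sums for that pattern and coarser ones. In a free sum, different blocks are allowed to share an index.

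A free sum of products of four coordinates of $u$ factorizes over the blocks. A singleton contributes $0$, and any other block contributes at most $1$ in absolute value. By exchangeability, a mixed fourth moment with $q$ distinct indices therefore depends only on the pattern and the coordinates, and it is $O(N^{-q})$.

For $p=4$ we may center $\lambda$, which multiplies $\sum\lambda_k^4$ by at most $16$. The one-block pattern has coefficient $\sum\lambda_k^4$. Every other pattern has $q\ge2$ and a coefficient of order at most $(\sum\lambda_k^2)^2\le N\sum\lambda_k^4$. This proves \eqref{reg1}.

For \eqref{reg2}, let $M^\circ$ be $M$ with its diagonal deleted. Its $k$th row sum and $k$th column sum equal $-M_{kk}$. The free sums of $M^\circ_{k_1k_2}M^\circ_{k_3k_4}$ therefore vanish for one block, are bounded by $|M|^2$ for two or three blocks, and equal $(\tr M)^2\le N|M|^2$ for four blocks. Multiplication by $O(N^{-q})$ proves \eqref{reg2}.
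\end{proof}

\begin{lemma}\label{lem:B}
Almost surely, for all large $n$,
\[
n\lesssim\hat B_n^2\le\sum_k|v_k|^2\lesssim\hat B_n^2 .
\]
For positive constants $\gamma_n$, we have $\gamma_n\hat B_n^2\xrightarrow{p}0$ if and only if $n\E[1\wedge\gamma_n|v|^2]\to0$.
\end{lemma}

\begin{proof}
The first bound follows from $\hat B_n^2\ge\frac12\sum_{2i<n}|v_{2i+1}-v_{2i}|^2$ and the law of large numbers. Choose $y$ with $\PP(|v|\le y)>1/2$. Eventually $\hat B_n^2\ge\frac N2(|\bar v|-y)_+^2$, so that $N|\bar v|^2\le4\hat B_n^2+2Ny^2$. The identity $\sum|v_k|^2=\hat B_n^2+N|\bar v|^2$ gives the other bounds. Finally, $\gamma_n\sum|v_k|^2\xrightarrow{p}0$ if and only if $(\E e^{-\gamma_n|v|^2})^N\to1$, which is equivalent to the stated condition.
\end{proof}

\subsection{The signal and cross terms}

In this subsection and the next, $u$ is any regular array. For continuous $\phi$ with $\phi(0)=0$, put
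\[
\|\phi\|_*^4=\sum_{r\ge0}2^{r/2}\sum_{i=1}^{2^r}\bigl|\phi(i2^{-r})-\phi((i-1)2^{-r})\bigr|^4 .
\]
Dyadic chaining gives $|\phi(x)-\phi(y)|\lesssim\|\phi\|_*|x-y|^{1/8}$. Thus $\|\phi_n\|_*=O_p(1)$ implies tightness in $C[0,1]$.

For progressively measurable $J\times d$ matrices $f,f'$, write $\|f\|_4^4=\int_0^1|f|^4dt$ and $I_\ell(f)=\int_0^1e_\ell f\,dW$. Define
\begin{align*}
S_n[f,f']&=m^{-1/2}\sum_\ell g_\ell\Bigl(I_\ell(f)I_\ell(f')^\top-\int_0^1e_\ell^2ff'^\top dt\Bigr),\\
C_n[f]&=m^{-1/2}\sum_\ell g_\ell w_\ell\bigl(I_\ell(f)\eta_\ell^\top+\eta_\ell I_\ell(f)^\top\bigr).
\end{align*}

\begin{lemma}\label{lem:cont}
If $\|f\|_4\le a$ and $\|f'\|_4\le a'$ a.s., then
\[
\E\|S_n[f,f']\|_*^4\lesssim(aa')^4,\qquad\E\|C_n[f]\|_*^4\lesssim a^4,
\]
with constants independent of $f,f',a,a'$.
\end{lemma}

\begin{proof}
Let $\kappa(s,t)$ be a deterministic kernel and $\mathsf p$ a probability measure such that $\sup_s\int\kappa^2dt$ and $\sup_t\int\kappa^2\,\mathsf p(ds)$ are at most $\delta$. The BDG and Cauchy--Schwarz inequalities give
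\begin{equation}\label{schur}
\int\E\Bigl|\int_0^1\kappa(s,t)f(t)\,dW_t\Bigr|^4\mathsf p(ds)
\lesssim\delta\iint\kappa^2\,\E|f(t)|^4\,dt\,\mathsf p(ds)\le\delta^2a^4 .
\end{equation}
Fix $x<y$ and put $p_\ell=g_\ell(y)-g_\ell(x)$, so that $\sum p_\ell^2\le m(y-x)$. By \eqref{orth}, the kernels
\[
\frac{\one_{\{t<s\}}}{\sqrt m}\sum_\ell p_\ell e_\ell(s)e_\ell(t),\qquad
\frac1{\sqrt m}\sum_\ell p_\ell w_\ell c_\ell(k)e_\ell(t)
\]
satisfy the hypothesis with $\delta=2(y-x)$, for uniformly distributed $s$ and $k$ respectively.

By It\^o's formula, the increment of $S_n[f,f']$ over $[x,y]$ is the sum of $\int(f\,dW_s)Z(s)^\top$ and an analogous term with $f,f'$ exchanged. Here $Z(s)$ is the integral of the first kernel against $f'dW$. By BDG and \eqref{schur}, the fourth moment of the first term is at most a constant times
\[
\E\Bigl(\int_0^1|f|^2|Z|^2ds\Bigr)^2\le a^4\,\E\int_0^1|Z|^4ds\lesssim(aa')^4(y-x)^2 .
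\]
The second term obeys the same bound. For $C_n[f]$, apply \eqref{reg1} with $p=4$ conditionally on $\mathcal F_1$, and then \eqref{schur} with the second kernel. This bounds the fourth moment of the increment by a constant times $a^4(y-x)^2$. Summing over the dyadic intervals completes the proof.
\end{proof}

For $\varepsilon>0$, choose an adapted step process $\bar\sigma$ on a deterministic partition, with finitely many possible paths, such that $\PP(\|\sigma-\bar\sigma\|_4\ge\varepsilon)<\varepsilon$. This is the usual density of elementary integrands.

\begin{lemma}[Reduction to step volatility]\label{lem:reduce}
For every $\delta>0$,
\[
\lim_{\varepsilon\downarrow0}\limsup_n\PP\Bigl(\sup_x\bigl\{|S_n-S_n[\bar\sigma,\bar\sigma]|+|C_n-C_n[\bar\sigma]|\bigr\}>\delta\Bigr)=0 .
\]
In particular, $(S_n,C_n)$ is tight in $C[0,1]$.
\end{lemma}

\begin{proof}
We first remove the drift. Put $b_\ell=\int e_\ell b\,dt$, and let $y_\ell$ be one of $\xi_\ell$, $I_\ell(\sigma)$, $\eta_\ell$. Localization and \eqref{reg1} show that $y_\ell=O_p(1)$ for each $\ell$ and that $\sum_\ell|y_\ell|^2=O_p(m)$. For fixed $q$, therefore,
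\[
m^{-1/2}\sum_\ell|b_\ell||y_\ell|\le o_p(1)+\Bigl(\sum_{\ell>q}|b_\ell|^2\Bigr)^{1/2}O_p(1),
\]
where the last factor does not depend on $q$. By Bessel's inequality,
\[
\limsup_n\sum_{\ell>q}|b_\ell|^2\le\int_0^1|b|^2dt-\sum_{\ell\le q}\Bigl|\int_0^1\sqrt2\sin(\pi\ell t)b(t)\,dt\Bigr|^2 .
\]
The right side tends to $0$ as $q\to\infty$. Hence all drift terms are $o_p(1)$ uniformly in $x$.

By Lemma \ref{lem:kernel}, replacing $V$ by $\int e_\ell^2\Sigma\,dt$ in $S_n$ costs at most a constant times $m^{-1/2}\int D_0|\Sigma|\,dt$. This tends to $0$ pathwise, since $\Sigma\in L^2$ while $m^{-1/2}D_0$ is bounded in $L^2$ and tends to $0$ in $L^1$.

The remaining differences are
\[
S_n[\sigma-\bar\sigma,\sigma]+S_n[\bar\sigma,\sigma-\bar\sigma]\qquad\text{and}\qquad C_n[\sigma-\bar\sigma].
\]
Set $\sigma-\bar\sigma$ to zero once its running $L^4$ norm reaches $\varepsilon$, and do the same for $\sigma$ and $\bar\sigma$ at level $\varepsilon^{-1/2}$. The probability that any of these stoppings occurs tends to $0$ with $\varepsilon$. For the stopped integrands, Lemma \ref{lem:cont} bounds the fourth moments of the suprema by $O(\varepsilon^2)$, uniformly in $n$.
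\end{proof}

\subsection{The pure noise term and the order of the error}

Define
\[
h_{kk'}(x)=\frac1m\sum_\ell g_\ell(x)w_\ell^2c_\ell(k)c_\ell(k'),\qquad
Q_n^\circ=\sqrt m\sum_{k\ne k'}h_{kk'}u_ku_{k'}^\top .
\]
By \eqref{orth}, the row and column sums of $h(x)$ vanish, and
\begin{equation}\label{hs}
\sum_{k,k'}h_{kk'}(x)h_{kk'}(y)=\frac{N^2}{m^2}\sum_\ell g_\ell(x)g_\ell(y)w_\ell^4 .
\end{equation}

\begin{lemma}\label{lem:noise}
We have $\sup_x|Q_n-Q_n^\circ|\xrightarrow{p}0$ and $\sup_x\E|Q_n^\circ(x)|^2\lesssim1$. If $\sqrt n/B=O_p(1)$, then also
\begin{equation}\label{nu}
\sup_x|R_n|=\theta\,o_p(1),\qquad\frac{N\hat\nu_n}{B^2}=\sum_ku_ku_k^\top+O_p(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The quadratic form $\frac12\sum\Delta u_k\Delta u_k^\top$ has a tridiagonal matrix with zero row and column sums. Its diagonal entries equal $1$, except for $1/2$ at the two ends. Hence \eqref{reg1} and \eqref{reg2} give
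\begin{equation}\label{diff}
\frac N{2n}\sum_k\Delta u_k\Delta u_k^\top=\sum_ku_ku_k^\top+O_p(n^{-1/2}).
\end{equation}
Together with Lemma \ref{lem:kernel}, this yields
\[
\sup_x|Q_n-Q_n^\circ|\lesssim m^{-1/2}\sum_kD_0(\tau_k)|u_k|^2+O_p(\sqrt{m/n}).
\]
The first term has mean $O(m^{-1/2}\log m)$. The bound on $Q_n^\circ$ follows from \eqref{reg2} and \eqref{hs}.

Next, $\sum|\Delta X_k|^2=O_p(1)$. Summation by parts and \eqref{reg1}, applied given $\mathcal F_1$, show that $\sum\Delta X_k\Delta u_k^\top=O_p(n^{-1/2})$. With \eqref{diff}, this proves the expansion of $\hat\nu_n$. Since $\sum a_\ell\lesssim m^3/n$, it also gives
\[
\sup_x|R_n|=m^{5/2}n^{-2}(1+Bn^{-1/2})\,O_p(1)=\theta\,(m/n)^{3/2}O_p(1).\qedhere
\]
\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
For every noise law and every bandwidth,
\begin{equation}\label{order}
\sqrt m(\Vbc_m-V)=S_n(1)+(\Theta_n+\Theta_n^2)\,O_p(1),\qquad S_n(1)=O_p(1).
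\end{equation}
In particular, $\Vbc_m\xrightarrow{p}V$ whenever $n\E[1\wedge m^{3/2}n^{-2}|v|^2]\to0$.
\end{theorem}

\begin{proof}
Use \eqref{dec} with the choice \eqref{self}, and apply Lemmas \ref{lem:perm}, \ref{lem:B}, \ref{lem:reduce} and \ref{lem:noise}. By Lemma \ref{lem:B}, the last condition says that $\Theta_n^2/\sqrt m\xrightarrow{p}0$.
\end{proof}

\section{Asymptotic mixed normality}

\subsection{The limit theorems}

Say that the signal is \emph{nontrivial} if $\PP(V^{jj}>0)>0$ for every $j$.

\begin{theorem}[Exact range]\label{thm:range}
Let $m$ be a bandwidth.
\begin{enumerate}[(i)]
\item The stable convergence \eqref{clt} holds, jointly in all entries, if
\begin{equation}\label{star}
n\,\E\bigl[1\wedge(m|v|/n)^2\bigr]\to0 .
\end{equation}
\item If the signal is nontrivial and \eqref{clt} holds in law, then \eqref{star} holds.
\item If the signal is nontrivial and $r_n(\Vbc_m-V)\xrightarrow{p}0$ for constants $r_n>0$, then $r_n(1+\Theta_n)/\sqrt m\xrightarrow{p}0$.
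\end{enumerate}
\end{theorem}

For finite variance, \eqref{star} is equivalent to $m=o(n^{1/2})$. If $\E|v|^p<\infty$ with $1<p<2$, dominated convergence shows that \eqref{star} holds for $m=O(n^{1-1/p})$.

\begin{cor}\label{cor}
Let the signal be nontrivial.
\begin{enumerate}[(i)]
\item Some bandwidth makes $\Vbc_m$ consistent if and only if $y\PP(|v|>y)\to0$ as $y\to\infty$. In that case some bandwidth satisfies \eqref{star}.
\item Some bandwidth gives $\Vbc_m-V=O_p(n^{-1/4})$ if and only if $\E|v|^2<\infty$.
\item The uncorrected estimator $\hat V_m$ satisfies \eqref{clt} if and only if
\[
n\E[1\wedge m^{5/2}n^{-2}|v|^2]\to0 .
\]
\end{enumerate}
\end{cor}

To identify the limit when \eqref{star} fails, we assume that sums of the noise have a limit law.

\begin{assume}\label{ass:doa}
We have $\E v=0$. For some constants $B_n\to\infty$, the sums $B_n^{-1}\sum_kv_k$ converge in law to $L_1$, where $L$ is a non-deterministic $\alpha$-stable L\'evy process in $\mathbb R^J$ and $1<\alpha\le2$.
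\end{assume}

Centering is no restriction, since the estimator uses only increments. If $v$ has a finite covariance $\nu$, the assumption holds with $B_n=\sqrt n$, and the quadratic variation of $L$ is $[L]_t=t\nu$.

Take $L$ independent of $\mathcal G$ on an extension of the probability space, and put
\begin{align*}
\Gamma_1(A)&=4\int_0^1\tr\bigl(A\Sigma(t)A\,d[L]_t\bigr),\\
\Gamma_2(A)&=\lim_n\frac{2N^2}{B_n^4}\,\E\Bigl[(v_0^\top Av_1)^2\,\one_{\{|v_0|\vee|v_1|\le B_n,\ \sqrt m|v_0||v_1|\le B_n^2\}}\Bigr].
\end{align*}
By independence, $\Gamma_1$ is a.s.\ finite and does not depend on the version of $\Sigma$. For finite variance and $B_n=\sqrt n$, we have $\Gamma_2(A)=2\tr(A\nu A\nu)$. For $\alpha<2$ we shall see that $\Gamma_2=0$. In the remaining case, $\alpha=2$ with infinite variance, the forms under the limit are bounded. The theorem then holds along every subsequence on which they converge.

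Conditionally on $\mathcal G$ and $L$, let $Z_0,Z_1,Z_2$ be independent continuous centered Gaussian processes on $[0,1]$, with symmetric matrix values, independent increments, and
\[
\operatorname{Var}\tr(AZ_p(x))=\frac{x^{2p+1}}{2p+1}\,\Gamma_p(A).
\]

\begin{theorem}[Critical and larger bandwidths]\label{thm:critical}
Suppose that Assumption \ref{ass:doa} holds. Let $m$ be a bandwidth and $\theta_n=\pi mB_n/N$. If $\theta_n\to\theta\in[0,\infty)$, then
\[
\bigl(T_n,\ N\hat\nu_n/B_n^2\bigr)\xrightarrow{st.}\bigl(Z_0+\theta Z_1+\theta^2Z_2,\ [L]_1\bigr),
\]
with the uniform topology in the first component. In particular,
\[
\sqrt m(\Vbc_m-V)\xrightarrow{st.}\mathcal{MN}\Bigl(0,\ \Gamma_0+\frac{\theta^2}3\Gamma_1+\frac{\theta^4}5\Gamma_2\Bigr).
\]
If $\theta_n\to\infty$, then $\theta_n^{-2}T_n\xrightarrow{st.}Z_2$.
\end{theorem}

\begin{rem}\rm
Let $J=1$ and $m\sim cn/B_n$, so that $\theta=\pi c$.
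\begin{enumerate}[(i)]
\item For finite variance, $m\sim c\sqrt n$ and the asymptotic variance is
\[
2\int_0^1\Sigma^2dt+\frac{4\pi^2c^2}3\nu V+\frac{2\pi^4c^4}5\nu^2 .
\]
\item If $\PP(|v|>y)\sim y^{-2}$, take $B_n^2=n\log n$, so that $[L]_t=t$. Under the law weighted by $v^2\one_{\{|v|\le B_n\}}$, the variable $\log|v|/\log n$ is asymptotically uniform on $[0,\frac12]$. The product constraint in $\Gamma_2$ bounds the sum of two such variables by $\frac34$, which has probability $\frac78$. Thus $\Gamma_2(1)=\frac74$, whereas the finite-variance formula would suggest $2$.
\item If $\PP(|v|>y)\sim y^{-\alpha}$ with $1<\alpha<2$, take $B_n=n^{1/\alpha}$. Given $\mathcal G$, the limit is the sum of a normal variable and an independent symmetric $\alpha$-stable variable. The scale of the latter is proportional to $\theta(\int_0^1\Sigma^{\alpha/2}dt)^{1/\alpha}$.
\end{enumerate}
\end{rem}

\subsection{Gaussian approximation given the noise}

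For integrable $f$, write $f_{(k)}=N\int_{t_k}^{t_{k+1}}f\,dt$.

\begin{prop}\label{prop:gauss}
Let $u$ be a regular $\mathcal N$-measurable array and fix $x_1,\dots,x_q\in[0,1]$. Let $A_r,A_r'$ be uniformly bounded, $\mathcal N$-measurable symmetric matrices, possibly depending on $n$. Put $A(y)=\sum_rA_r\one_{\{y\le x_r\}}$, define $A'(y)$ likewise, and set
\begin{align*}
\Xi_n&=\sum_r\tr\bigl(A_rS_n(x_r)+A_r'C_n(x_r)\bigr),\\
\Psi_n&=\int_0^1\Bigl\{\Gamma_0(A(y))+4y^2\sum_ku_k^\top A'(y)\Sigma_{(k)}A'(y)u_k\Bigr\}dy .
\end{align*}
Then, for every bounded $\mathcal F_1$-measurable $U$,
\[
\E\bigl[U(e^{i\Xi_n}-e^{-\Psi_n/2})\mid\mathcal N\bigr]\to0\quad\text{in }L^1 .
\]
\end{prop}

\begin{proof}
\emph{Reductions.} With $\bar\Sigma=\bar\sigma\bar\sigma^\top$, \eqref{reg1} gives
\[
\E\Bigl[\sum_k|\Sigma_{(k)}-\bar\Sigma_{(k)}||u_k|^2\Bigm|\mathcal F_1\Bigr]\lesssim\int_0^1|\Sigma-\bar\Sigma|\,dt .
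\]
By this bound and Lemma \ref{lem:reduce}, we may replace $(S_n,C_n,\Sigma)$ by $(S_n[\bar\sigma,\bar\sigma],C_n[\bar\sigma],\bar\Sigma)$. The stochastic integrals are then finite sums. Splitting $U$ according to the finitely many paths of $\bar\sigma$, we may assume that $\sigma$ is a deterministic step function. Now $\Xi_n$ depends only on $W$ and the noise, so $U$ may be replaced by $\E[U\mid W]$. By density in $L^2$, it suffices to take $U=\exp(i\int\psi^\top dW)$ with deterministic $\psi\in L^2$.

\emph{The characteristic function.} Put
\begin{gather*}
K_x(s,t)=\sum_\ell g_\ell(x)e_\ell(s)e_\ell(t),\qquad
\kappa_x(k,t)=m^{-1/2}\sum_\ell g_\ell(x)w_\ell c_\ell(k)e_\ell(t),\\
F_x(t)=\sum_k\kappa_x(k,t)u_k .
\end{gather*}
Given $\mathcal N$, the variable $\Xi_n+\int\psi^\top dW$ is a centered Gaussian quadratic form plus a linear form. Their kernels are
\[
\mathsf A(s,t)=\frac1{\sqrt m}\sum_rK_{x_r}(s,t)\sigma(s)^\top A_r\sigma(t),\qquad
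\mathsf b=\psi+2\sum_r\sigma^\top A_r'F_{x_r}.
\]
The operator $\mathsf A$ has rank $O(m)$ and norm $O(m^{-1/2})$. Let $\lambda_j$ be its eigenvalues and $\mathsf b_j$ the coordinates of $\mathsf b$ in an orthonormal eigenbasis. The conditional characteristic function at $1$ is
\begin{multline*}
\prod_j\frac{e^{-i\lambda_j}}{\sqrt{1-2i\lambda_j}}\exp\Bigl(-\frac{\mathsf b_j^2}{2(1-2i\lambda_j)}\Bigr)\\
=\exp\Bigl(-\|\mathsf A\|_{L^2}^2-\tfrac12\|\mathsf b\|_{L^2}^2+O\bigl(m^{-1/2}(1+\|\mathsf b\|_{L^2}^2)\bigr)\Bigr).
\end{multline*}
It remains to show that $2\|\mathsf A\|_{L^2}^2+\|\mathsf b\|_{L^2}^2=\|\psi\|_{L^2}^2+\Psi_n+o_p(1)$. Entry by entry, this follows from three relations, for deterministic scalar step functions $f,f'$ and $\phi\in L^2$:
\begin{gather}
\frac1m\iint K_xK_y\,f(s)f'(t)\,ds\,dt\to(x\wedge y)\int_0^1ff'\,dt,\label{c1}\\
\int_0^1fF_xF_y^\top dt-\frac{(x\wedge y)^3}3\sum_kf_{(k)}u_ku_k^\top\xrightarrow{p}0,\label{c2}\\
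\int_0^1\phi F_x\,dt\xrightarrow{p}0 .\label{c3}
\end{gather}

\emph{Proof of \eqref{c1}.} The set of $s$ with $f'(s+r)\ne f'(s)$ has measure $O(|r|)$. Replacing $f'(t)$ by $f'(s)$ therefore costs $O(m^{-1}\int_0^1rD(r)^2dr)=O(m^{-1}\log m)$. Integration in $t$ then leaves $m^{-1}\int ff'\sum_\ell g_\ell(x)g_\ell(y)e_\ell^2\,ds$. This converges by Lemma \ref{lem:kernel} and \eqref{riemann}.

\emph{Proof of \eqref{c2}.} The integral equals $\sum_{k,k'}M_{kk'}u_ku_{k'}^\top$, where
\[
M_{kk'}=\int_0^1f(t)\kappa_x(k,t)\kappa_y(k',t)\,dt .
\]
By \eqref{orth}, $M$ has zero row and column sums, rank at most $m$, and operator norm $O(N/m)$. So $|M|^2\lesssim N^2/m$, and the off-diagonal part vanishes by \eqref{reg2}. The diagonal entries are bounded. Suppose that $\tau_k$ is at distance at least $\delta$ from $0$, from $1$ and from the jumps of $f$. Then Lemma \ref{lem:kernel} and \eqref{riemann} give, uniformly in such $k$,
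\begin{align*}
M_{kk}&=\frac{f(\tau_k)}m\sum_\ell g_\ell(x)g_\ell(y)w_\ell^2c_\ell(k)^2+O\Bigl(\frac1{m\delta}\Bigr)\\
&=f_{(k)}\frac{(x\wedge y)^3}3+o(1).
\end{align*}
Since $\E|u_k|^2\lesssim1/N$, the other indices contribute $O(\delta)$ in $L^1$. Let $\delta\downarrow0$.

Finally, \eqref{reg1}, \eqref{orth} and Bessel's inequality bound the second moment in \eqref{c3} by $O(1/m)$.
\end{proof}

\subsection{Proof of the exact conditions}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Use the array \eqref{self}. Proposition \ref{prop:gauss} with $A_r'=0$, together with tightness, gives $S_n\xrightarrow{st.}Z_0$. By Lemma \ref{lem:B}, condition \eqref{star} is equivalent to $\Theta_n\xrightarrow{p}0$. Hence (i) follows from \eqref{order}.

The quantity $\hat B_n^2$ is a sum over components. For (ii) and (iii) it therefore suffices to treat each component with nonconstant noise separately, and we take $J=1$. Put
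\[
\Lambda_n=\sum_k\Sigma_{(k)}u_k^2,\qquad\Lambda_n'=\sum_k(\Sigma\wedge1)_{(k)}u_k^2\le1\wedge\Lambda_n .
\]
The event $\{\hat B_n>0\}$ has probability tending to one. On it, exchangeability gives
\begin{equation}\label{lower}
\E[\Lambda_n'\mid\mathcal O_n]=\E\int_0^1(\Sigma\wedge1)\,dt=:c_0>0 .
\end{equation}

(iii) Let $\omega_n=(1+\Theta_n)^{-1}$. By \eqref{dec} and \eqref{nu},
\[
\omega_nT_n(1)=\omega_nS_n(1)-(1-\omega_n)C_n(1)+\omega_n\Theta_n^2Q_n(1)+o_p(1).
\]
The third term is $\mathcal N$-measurable, so Proposition \ref{prop:gauss} yields
\begin{gather*}
\bigl|\E[e^{i\omega_nT_n(1)}\mid\mathcal N]\bigr|=\E[e^{-H_n}\mid\mathcal N]+o_p(1),\\
H_n=\omega_n^2\int_0^1\Sigma^2dt+\tfrac23(1-\omega_n)^2\Lambda_n .
\end{gather*}
Fix $\varepsilon>0$ and let $E_n=\{r_n(1+\Theta_n)>\varepsilon\sqrt m,\ \hat B_n>0\}\in\mathcal O_n$. The hypothesis gives $\one_{E_n}\omega_nT_n(1)\xrightarrow{p}0$. Hence $\E[\one_{E_n}(1-e^{-H_n})]\to0$.

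On the other hand, one of $\omega_n$ and $1-\omega_n$ is at least $1/2$. By \eqref{lower} and $\E[1\wedge\int\Sigma^2dt]>0$, the variable $\E[1-e^{-H_n}\mid\mathcal O_n]$ is bounded below by a positive constant on $\{\hat B_n>0\}$. Thus $\PP(E_n)\to0$.

(ii) Apply (iii) with $r_n=\varepsilon_n\sqrt m$ for an arbitrary sequence $\varepsilon_n\downarrow0$. This shows that $\Theta_n$ is tight. Now apply Proposition \ref{prop:gauss} with $A_1=1$ and $A_1'=-(\Theta_n\wedge R)$, and let $R\to\infty$. We obtain
\[
|\E e^{iT_n(1)}|\le\E\exp\Bigl(-\int_0^1\Sigma^2dt-\tfrac23\Theta_n^2\Lambda_n\Bigr)+o(1).
\]
By \eqref{clt}, the left side tends to $\E\exp(-\int\Sigma^2dt)$. This forces $\Theta_n^2\Lambda_n\xrightarrow{p}0$. Finally, \eqref{lower} gives
\[
c_0\,\E[1\wedge\Theta_n^2]=\E[(1\wedge\Theta_n^2)\Lambda_n']\le\E[1\wedge\Theta_n^2\Lambda_n]\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
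For every bandwidth,
\begin{equation}\label{best}
(1+\Theta_n)^2/m\ge4\pi\hat B_n/N .
\end{equation}

(i) By Theorem \ref{thm:range}(iii), consistency implies $\hat B_n/n\xrightarrow{p}0$. Lemma \ref{lem:B} then gives $n\PP(|v|>n)\to0$, which is the tail condition. Conversely, the tail condition implies
\[
\delta_n:=n\E[1\wedge|v|^2/n^2]=\frac2n\int_0^ny\PP(|v|>y)\,dy\to0 .
\]
Any bandwidth with $m^2\delta_n\to0$ satisfies \eqref{star}.

(ii) For sufficiency, take $m\asymp\sqrt n$ in \eqref{order}. For necessity, use Theorem \ref{thm:range}(iii) with $r_n=\varepsilon_nn^{1/4}$ and arbitrary $\varepsilon_n\downarrow0$. By \eqref{best} and Lemma \ref{lem:B}, $n^{-1}\sum|v_k|^2$ is tight. The law of large numbers gives $\E|v|^2<\infty$.

(iii) The matrix $\sqrt m(\hat V_m-\Vbc_m)$ is positive semidefinite. By \eqref{riemann} and \eqref{nu}, its trace is $\sqrt m\,\Theta_n^2(\frac13+o_p(1))$. The stated condition means $\sqrt m\,\Theta_n^2\xrightarrow{p}0$, so it is sufficient. For necessity, \eqref{order} and the inequality $\Theta_n\le m^{-1/4}(1+\sqrt m\,\Theta_n^2)$ give
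\[
\sqrt m\tr(\hat V_m-V)=\tr S_n(1)+o_p(1)+\sqrt m\,\Theta_n^2\bigl(\tfrac13+o_p(1)\bigr).
\]
Suppose that the left side has the same limit law as $\tr S_n(1)$. Comparing the expectations of their arctangents shows that $\sqrt m\,\Theta_n^2\xrightarrow{p}0$.
\end{proof}

\subsection{The limit of the pure noise term}

Suppose that Assumption \ref{ass:doa} holds, and write $\mathcal U(y)=\E[|v|^2\one_{\{|v|\le y\}}]$. We use the following classical consequences of attraction to a stable law; see \cite[Chapter XVII]{F} and \cite[Chapters 15 and 16]{K}.
\begin{itemize}
\item We have $\sqrt n\lesssim B_n=o(n)$, and $nB_n^{-2}\mathcal U(RB_n)$ is bounded for each $R$.
\item If $\alpha=2$, then $\mathcal U$ is slowly varying, $n\PP(|v|>\varepsilon B_n)\to0$ for every $\varepsilon>0$, and $nB_n^{-2}\E[vv^\top\one_{\{|v|\le B_n\}}]\to[L]_1$.
\item If $\alpha<2$, the point process of the pairs $(\tau_k,v_k/B_n)$ converges in law to the jump measure of $L$. Moreover, $\limsup_nnB_n^{-2}\mathcal U(\varepsilon B_n)\to0$ as $\varepsilon\downarrow0$, and $\limsup_nn\PP(|v|>RB_n)\to0$ as $R\to\infty$.
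\end{itemize}
Fix $R\ge1$, with $R=1$ when $\alpha=2$, and put
\[
\tilde u_k=B_n^{-1}v_k\one_{\{|v_k|\le RB_n\}},\qquad u_k=\tilde u_k-\E\tilde u_k .
\]
This i.i.d.\ array is regular. We have $N|\E\tilde u_0|^2\to0$, because $\E v=0$. If $\alpha=2$, then also $N\E|\tilde u_0|^4\to0$.

Three further results are needed. Martingale differences $d_i$ with values in $\ell^4$ and in $\mathbb R$ satisfy, respectively,
\begin{equation}\label{mart}
\E\Bigl\|\sum d_i\Bigr\|_{\ell^4}^2\le3\sum\E\|d_i\|_{\ell^4}^2,\qquad
\E\Bigl|\sum d_i\Bigr|^{3/2}\le2\sum\E|d_i|^{3/2};
\end{equation}
see \cite[Section 2]{P} and \cite{BE}. The third is de Jong's theorem \cite[Proposition 3.2]{dJ}. Let $\zeta_{ij}=\zeta_{ji}$ be a function of $(v_i,v_j)$ that is centered in each argument. If the variance of $\sum_{i<j}\zeta_{ij}$ converges, then this sum converges to the centered normal law with the limiting variance, provided that the following sums over distinct indices tend to $0$:
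\begin{equation}\label{dejong}
\sum\E\zeta_{ij}^4,\qquad\sum\E\zeta_{ij}^2\zeta_{ik}^2,\qquad\sum\E\zeta_{ij}\zeta_{jk}\zeta_{kl}\zeta_{li}.
\end{equation}

\begin{prop}\label{prop:Q}
For the array above, $Q_n^\circ$ converges in law to $Z_2$ in $C[0,1]$. If $\alpha<2$, then $\Gamma_2=0$.
\end{prop}

\begin{proof}
\emph{Tightness.} Put $\rho_{kk'}=m|\tau_k-\tau_{k'}|$. Lemma \ref{lem:kernel} gives
\[
|h_{kk'}(x)-h_{kk'}(y)|\lesssim|x-y|\wedge\rho_{kk'}^{-1}.
\]
Consequently
\[
\|h_{kk'}\|_*^4\lesssim\sum_{r\ge0}2^{3r/2}\bigl(2^{-4r}\wedge\rho_{kk'}^{-4}\bigr)\lesssim1\wedge\rho_{kk'}^{-5/2},
\]
and so $\sum_{k,k'}\|h_{kk'}\|_*^2\lesssim N^2/m$. On each matrix entry, $\|\cdot\|_*$ is an $\ell^4$ norm. Apply the first inequality in \eqref{mart} twice to the sum over $k<k'$, and likewise to the sum over $k>k'$. This gives
\[
\E\|Q_n^\circ\|_*^2\lesssim m\,(\E|u_0|^2)^2\sum_{k,k'}\|h_{kk'}\|_*^2\lesssim1 .
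\]
Below we also use the bound $|h_{kk'}(x)|\lesssim\bar h_{kk'}:=1\wedge\rho_{kk'}^{-1}$, for which
\begin{equation}\label{hbar}
\sum_{k'}\bar h_{kk'}\lesssim\frac{N\log m}m,\qquad\sum_{k'}\bar h_{kk'}^p\lesssim\frac Nm\quad(p\ge\tfrac32).
\end{equation}

\emph{Products of intermediate size are rare.} Let $\varrho=\sqrt m|\tilde u_0||\tilde u_1|$. Define measures on $(0,\infty)$ by
\[
\mathfrak m_n(E)=\frac{N^2}m\E[\varrho^2\one_{\{\varrho\in E\}}]
=N^2\E\bigl[|\tilde u_0|^2|\tilde u_1|^2\one_{\{\varrho\in E\}}\bigr].
\]
Their total masses are bounded. We claim that
\begin{equation}\label{escape}
\mathfrak m_n([1/a,a])\to0\qquad\text{for every }a>1 .
\end{equation}
If $\E|v|^2<\infty$, then $\varrho\to0$ a.s., and dominated convergence even gives $\mathfrak m_n([1/a,\infty))\to0$.

If $\alpha<2$, then on $\{\varrho\le a\}$ one of $|\tilde u_0|^2,|\tilde u_1|^2$ is at most $a/\sqrt m$. Hence
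\[
\mathfrak m_n((0,a])\lesssim nB_n^{-2}\,\mathcal U(a^{1/2}m^{-1/4}B_n)\to0 .
\]
This also proves $\Gamma_2=0$.

If $\alpha=2$ and the variance is infinite, conditioning on $\tilde u_0$ gives
\[
\mathfrak m_n([1/a,a])\lesssim\sup_{0<y\le B_n}\frac{\mathcal U(a^2y)-\mathcal U(y/2)}{\mathcal U(B_n)} .
\]
This tends to $0$ because $\mathcal U$ is nondecreasing, unbounded and slowly varying. Thus \eqref{escape} holds in all cases, and it implies
\begin{equation}\label{twoint}
\int_{(0,1]}y^2\,\mathfrak m_n(dy)+\int_{(1,\infty)}y^{-1/2}\,\mathfrak m_n(dy)\to0 .
\end{equation}

\emph{Large products.} For a symmetric function $\Phi(v_0,v_1)$, let
\[
\Pi\Phi=\Phi-\E[\Phi\mid v_0]-\E[\Phi\mid v_1]+\E\Phi .
\]
With $\Phi_A=2\sqrt m\,\tilde u_0^\top A\tilde u_1$, we have
\[
\tr(AQ_n^\circ(x))=\sum_{k<k'}h_{kk'}(x)\,\Pi\Phi_A(v_k,v_{k'}).
\]
Split $\Phi_A$ into $\Phi_A'=\Phi_A\one_{\{\varrho\le1\}}$ and $\Phi_A''=\Phi_A\one_{\{\varrho>1\}}$. To the contribution of $\Phi_A''$, apply the second inequality in \eqref{mart}, first in $k'$ and then in $k$ given $v_{k'}$. By \eqref{hbar}, its absolute moment of order $3/2$ is at most a constant times $N^2m^{-1}\E[\varrho^{3/2}\one_{\{\varrho>1\}}]$. This tends to $0$ by \eqref{twoint}.

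\emph{Small products.} The contribution of $\Phi_A'$ has variance $O(\mathfrak m_n((0,1]))$, which finishes the case $\alpha<2$. Let $\alpha=2$. Then
\[
\frac{N^2}m\E\bigl[(\E[\Phi_A'\mid v_0])^2\bigr]\to0 .
\]
Indeed, for infinite variance the left side is $O(N(\E|\tilde u_0|)^2)=O(N/B_n^2)=o(1)$. For finite variance it is $O(N|\E\tilde u_0|^2+\mathfrak m_n((1,\infty)))=o(1)$. It follows that
\[
\frac{N^2}{2m}\E(\Pi\Phi_A')^2\to\Gamma_2(A).
\]
For deterministic $A_r$ and $x_r$, put $\zeta_{kk'}=\sum_rh_{kk'}(x_r)\Pi\Phi_{A_r}'(v_k,v_{k'})$. The diagonal terms in \eqref{hs} contribute $O(N)=o(N^2/m)$. Hence \eqref{riemann} and polarization give
\[
\operatorname{Var}\sum_{k<k'}\zeta_{kk'}\to\int_0^1y^4\,\Gamma_2(A(y))\,dy,
\]
which is the variance of $\sum_r\tr(A_rZ_2(x_r))$.

It remains to check \eqref{dejong}. The first sum is $O(N^2m^{-1}\E[\varrho^4\one_{\{\varrho\le1\}}])$, which tends to $0$ by \eqref{twoint}. For the others, note that $|\zeta_{kk'}|\lesssim\sqrt m\,\bar h_{kk'}y_ky_{k'}$, where $y_k=|\tilde u_k|+\E|\tilde u_k|$ satisfies $\E y_k^2\lesssim1/N$. By \eqref{hbar}, the second sum is $O(N\E y_0^4)=o(1)$. The third is at most a constant times
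\[
\frac{m^2}{N^4}\tr(\bar h^4)\le\frac{m^2}{N^4}\|\bar h\|_{\mathrm{op}}^2|\bar h|^2\lesssim\frac{\log^2m}m .
\]
De Jong's theorem now gives convergence of the finite-dimensional distributions.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:critical}}

Let $[L]^R$ be $[L]$ without the contributions of jumps larger than $R$. Jointly for finitely many deterministic $f\in L^1[0,1]$,
\begin{equation}\label{energy}
\sum_kf_{(k)}u_ku_k^\top\to\int_0^1f\,d[L]^R\quad\text{in law}.
\end{equation}
To see this, note that both sides have $L^1$ norm $O(\int|f|)$, so step functions suffice. We may replace $u_k$ by $\tilde u_k$, since $N|\E\tilde u_0|^2\to0$. For $\alpha=2$, the mean converges and the variance is $O(N\E|\tilde u_0|^4)=o(1)$. For $\alpha<2$, use the point process convergence on $\{\varepsilon<|v_k|/B_n\le R\}$ and let $\varepsilon\downarrow0$.

Proposition \ref{prop:Q} and \eqref{energy} hold jointly, because in each case one of the two limits is deterministic. Deleting the terms that involve $v_0,\dots,v_q$, for fixed $q$, changes $Q_n^\circ(x)$ by $O_p(N^{-1/2})$ and the sums in \eqref{energy} by $o_p(1)$. The joint finite-dimensional convergence is therefore stable relative to $\mathcal N$, with a limit independent of $\mathcal N$. By conditioning on $\mathcal F_1$, we may take the entries of $\Sigma$ among the functions $f$.

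Let $\Upsilon_n$ be a fixed linear functional of $\sum u_ku_k^\top$ and of finitely many values of $Q_n^\circ$. Let $U$ and $U'$ be bounded and measurable for $\mathcal F_1$ and $\mathcal N$ respectively. Proposition \ref{prop:gauss}, with deterministic $A_r,A_r'$, gives
\[
\E[UU'e^{i\Xi_n+i\Upsilon_n}]=\E[UU'e^{-\Psi_n/2+i\Upsilon_n}]+o(1).
\]
The preceding paragraph identifies the limit of the right side. Together with tightness and Lemma \ref{lem:noise}, this proves
\[
\Bigl(S_n,-C_n,Q_n,\sum_ku_ku_k^\top\Bigr)\xrightarrow{st.}\bigl(Z_0,Z_1,Z_2,[L]_1^R\bigr),
\]
where $\Gamma_1$ is computed with $[L]^R$.

On the event $\{\max_k|v_k|\le RB_n\}$, the relations \eqref{dec} and \eqref{nu} apply with $B=B_n$. For $\alpha=2$, this event has probability tending to one and $[L]^R=[L]$. For $\alpha<2$, the upper limit of the probability of its complement tends to $0$ as $R\to\infty$, and so does $\PP([L]^R\ne[L])$. Both assertions of the theorem follow. \qed

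\section{Feasible inference}

\subsection{Bandwidth selection and balanced frequency groups}

By \eqref{nu}, \eqref{best} and Theorem \ref{thm:range}(iii), no deterministic bandwidth gives an error of smaller order than $\hat M_n^{-1/2}$, where
\[
\hat M_n=(n/\tr\hat\nu_n)^{1/2}.
\]
We therefore base the bandwidth on $\hat M_n$.

The limit in Theorem \ref{thm:critical} has variance density $\Gamma_0+\theta^2x^2\Gamma_1+\theta^4x^4\Gamma_2$ in the frequency variable $x$. This form allows studentization without estimating the $\Gamma_p$ or $\alpha$. Fix $K\ge2$. Partition $(0,1]$ into sets $G_1,\dots,G_K$, each a finite union of intervals $(y,y']$, such that
\begin{equation}\label{balance}
\int_{G_r}y^{2p}dy=\frac1{K(2p+1)},\qquad p=0,1,2,\quad r=1,\dots,K .
\end{equation}
Such a partition exists with at most $3(K-1)$ cuts. Indeed, Alon's theorem \cite{A} states that any $q$ continuous probability measures on an interval can be divided simultaneously into $K$ equal shares by $q(K-1)$ cuts. The partition depends only on $K$.

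For an integer $\hat m$ and a symmetric matrix $A$, put
\begin{gather*}
\hat V^{(r)}=\frac K{\hat m}\sum_{\ell:\ \ell/\hat m\in G_r}\bigl(z_\ell z_\ell^\top-a_\ell\hat\nu_n\bigr),\\
\hat s^2=\frac1{K(K-1)}\sum_{r=1}^K\bigl\{\tr A(\hat V^{(r)}-\Vbc_{\hat m})\bigr\}^2 .
\end{gather*}
The average of the $\hat V^{(r)}$ is exactly $\Vbc_{\hat m}$. For the rules below, $1\le\hat m\le n$ with probability tending to one, and the statistics may be defined arbitrarily otherwise.

\subsection{The limit theorem for the studentized estimator}

\begin{theorem}\label{thm:t}
Let $\Gamma_0(A)>0$ a.s., and suppose that one of the following holds.
\begin{enumerate}[(i)]
\item We have $y\PP(|v|>y)\to0$, and $\hat m=\lceil\hat M_n/\log(e+\hat M_n)\rceil$.
\item Assumption \ref{ass:doa} holds, and $\hat m=\lceil\hat c_n\hat M_n\rceil$, where the statistics $\hat c_n$ converge in probability to a random variable $c\in(0,\infty)$.
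\end{enumerate}
Then $\hat s=O_p(\hat m^{-1/2})$ and
\[
\frac{\tr A(\Vbc_{\hat m}-V)}{\hat s}\to t_{K-1}\quad\text{in law}.
\]
\end{theorem}

\begin{proof}
If $\hat m\le m$ and $\hat x=\hat m/m$, then
\begin{multline}\label{groups}
\sqrt{\hat m}(\hat V^{(r)}-V)\\
=\frac K{\sqrt{\hat x}}\sum_{(y,y']}\Bigl\{T_n\Bigl(\frac{\lfloor y'\hat m\rfloor}m\Bigr)-T_n\Bigl(\frac{\lfloor y\hat m\rfloor}m\Bigr)\Bigr\}+O_p(\hat m^{-1/2}),
\end{multline}
where the sum runs over the intervals of $G_r$. It suffices to show that, along subsequences, the $K$ variables $\sqrt{\hat m}\tr A(\hat V^{(r)}-V)$ converge jointly to conditionally i.i.d.\ centered normal variables with positive variance. Their $t$-statistic has law $t_{K-1}$ whatever that variance is.

(ii) Fix $a>0$ and take $m=\lceil aN/B_n\rceil$, so that $\theta_n\to\pi a$. Pass to a subsequence along which $\Gamma_2$ exists. By Theorem \ref{thm:critical}, $\hat x$ converges jointly with $T_n$ to
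\[
x_*=\frac c{a\sqrt{\tr[L]_1}}\in(0,\infty).
\]
Replacing $\hat m$ by $\hat m\wedge m$ affects only an event whose probability has upper limit at most $\PP(x_*\ge1)$. This bound tends to $0$ as $a\to\infty$.

The variable $x_*$ is measurable for $\mathcal G\vee\sigma(L)$. Given this $\sigma$-field, the limits in \eqref{groups} for $\hat m\wedge m$ are independent and centered normal. With $\vartheta=\pi a(x_*\wedge1)$, their covariance forms are
\[
K^2\int_{G_r}\bigl(\Gamma_0+\vartheta^2y^2\Gamma_1+\vartheta^4y^4\Gamma_2\bigr)dy .
\]
By \eqref{balance}, these do not depend on $r$. Let $a\to\infty$.

(i) Put $\varphi(y)=y/\log(e+y)$, $M_n^*=N/\hat B_n$ and $m^*=\lceil\varphi(M_n^*)\rceil$. Lemma \ref{lem:B} and the proof of Corollary \ref{cor}(i) give $M_n^*\lesssim\sqrt n$ eventually and $M_n^*\xrightarrow{p}\infty$. By \eqref{nu},
\[
\hat M_n-M_n^*=M_n^*\,O_p(n^{-1/2})=O_p(1).
\]
Since $\varphi'(y)\to0$, we have $|\hat m-m^*|\le1$ with probability tending to one. We may therefore replace $\hat m$ by the nearest of $m^*-1,m^*,m^*+1$.

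Pass to a subsequence along which $M_n^*\to\infty$ a.s., and condition on $\mathcal O_n$. Then $m=m^*+1$ is a deterministic bandwidth, and $\Theta_n=\pi m/M_n^*\to0$. The law of the signal is unchanged, and the array \eqref{self} is regular by Lemma \ref{lem:perm}.

Each argument $\lfloor y\hat m\rfloor/m$ in \eqref{groups} has at most three possible values, all tending to $y$. By Lemmas \ref{lem:reduce} and \ref{lem:noise}, $T_n$ equals $S_n(y)+o_p(1)$ at each of them. Since $S_n\to Z_0$ in law, the limits in \eqref{groups} are conditionally i.i.d.\ normal with covariance $K\Gamma_0$. Bounded convergence removes the conditioning on $\mathcal O_n$.
\end{proof}

Thus $\tr(A\Vbc_{\hat m})\pm t_{K-1,1-\gamma/2}\,\hat s$ is an asymptotically exact interval for $\tr(AV)$ at level $1-\gamma$. Under (ii) its length is $O_p(\hat M_n^{-1/2})$, which is $O_p(n^{-1/4})$ for finite variance. Under (i) the length bound is larger by a factor $O_p(\sqrt{\log n})$, and the tail condition is the one shown in Corollary \ref{cor} to be necessary for consistency.

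\section{Conclusion}

The limit \eqref{clt} needs neither regularity of the volatility nor a finite variance of the noise, and \eqref{star} is its exact range of validity. At the critical bandwidth, the estimator is asymptotically mixed normal for every noise law attracted to a stable law of index $\alpha\in(1,2]$. Its rate is $n^{1/4}$ precisely when the noise variance is finite. Balanced frequency groups give confidence intervals that require no knowledge of the tails.

Two cases remain open. For noise outside the stable domains of attraction, we bound the error at the critical bandwidth but do not identify its limit points. For $\alpha<2$ and bandwidths above the critical order, we show that the rate is suboptimal but give no nondegenerate limit.

\end{document}
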